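\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem,tikz}
\usepackage[colorlinks=true,linkcolor=blue!55!black,citecolor=blue!55!black]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\newcommand{\wIGW}{\mathrm{wIGW}_{\mathrm{bar}}}
\newcommand{\wIGWeps}{\mathrm{wIGW}_{\mathrm{bar},\varepsilon}}
\newcommand{\IGW}{\mathrm{IGW}}
\DeclareMathOperator{\conv}{conv}
\newcommand{\proofin}[1]{\noindent\emph{Proof.} See Appendix~\ref{#1}.\par\smallskip}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
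\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Universality and Hardness of Barycentric Weak\\ Inner-Product Gromov--Wasserstein}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barycentric weak inner-product Gromov--Wasserstein (wIGW) vanishes exactly when the target is a mean-preserving spread of an isometric copy of the source. We ask whether such a refinement can be recognized efficiently. The problem is NP-complete already for $n$ equally weighted points on the line and $n$ equally weighted points in the plane. In this setting only one angle is unknown, each fixed angle can be tested by linear programming, and ordinary IGW is computable in polynomial time. The proof rests on a universality theorem: the linear inequalities valid on any rational polytope can be read off from convex order between a nearly collinear point cloud and a fixed planar one. We deduce that the ridge level $2\lambda_{\max}(S_\mu)$, above which wIGW is known to be a convex problem, is a sharp computational threshold. At every smaller multiple of $\lambda_{\max}(S_\mu)$, evaluation to high precision is NP-hard. Finally, the zero test is polynomial for targets on the line, and it is complete for the existential theory of the reals when the dimensions are part of the input.
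\end{abstract}

\section{Introduction}\label{sec:intro}

Inner-product Gromov--Wasserstein (IGW) matches two Euclidean laws by comparing the inner products within each of them. Mroueh \cite{Mroueh} introduced a weak version, in which a source point is represented by the mean of the target mass it receives. Let $\mu$ and $\nu$ be finitely supported probability measures on $\R^{d_x}$ and $\R^{d_y}$. Write $\mu'\cx\nu$ if $\int u\,d\mu'\le\int u\,d\nu$ for all convex $u$. By Strassen's theorem, the conditional mean maps of couplings of $\mu$ and $\nu$ form the convex set $\mathcal C_\nu=\{m:m_\#\mu\cx\nu\}$. For a ridge parameter $\varepsilon\ge0$, set $\wIGWeps^2(\mu,\nu)=\min_{m\in\mathcal C_\nu}J_\varepsilon(m)$, where
\begin{equation}\label{eq:J}
\begin{aligned}
J_\varepsilon(m)&=\iint\bigl(\ip{x}{x'}-\ip{m(x)}{m(x')}\bigr)^2d\mu(x)d\mu(x')+\varepsilon\norm m_{L^2(\mu)}^2\\
&=\norm{S_\mu}_F^2+\norm{S_m}_F^2-2\norm{M_m}_F^2+\varepsilon\norm m_{L^2(\mu)}^2 .
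\end{aligned}
\end{equation}
Here $S_\mu=\int xx^\top d\mu$, $S_m=\int mm^\top d\mu$, and $M_m=\int xm^\top d\mu$. The case $\varepsilon=0$ is the discrepancy wIGW, written $\wIGW$. It is a relaxation of IGW, since $\wIGW(\mu,\nu)=\min_{\nu'\cx\nu}\IGW(\mu,\nu')$ \cite[Theorem~6.1]{Mroueh}.

\paragraph{Recognizing a refinement.}
The discrepancy is designed to vanish when the target is obtained by rotating the source and adding martingale noise. The synthetic experiments of \cite{Mroueh} build such planar targets and search for a zero cost coupling with a local solver. The convergence guarantee for that solver requires $\varepsilon>2\lambda_{\max}(S_\mu)$ \cite[Theorem~11.3]{Mroueh}, far above the ridge used in those experiments. This suggests the following question.
\begin{quote}
In low dimension, can one decide efficiently whether a point cloud is a martingale refinement of a rotated copy of another? How much ridge does tractability require?
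\end{quote}
The first nontrivial case is $(d_x,d_y)=(1,2)$. For uniform measures on the entries of $x\in\R^n$ and the rows of $Y\in\R^{n\times2}$, the question is whether
\begin{equation}\label{eq:toy}
 xv^\top=DY\qquad\text{for some unit vector $v\in\R^2$ and some doubly stochastic matrix $D$.}
\end{equation}
For fixed $v$ this is a linear program, and ordinary IGW in these dimensions is solved by sorting. Nevertheless, we show that \eqref{eq:toy} is NP-complete. The weak relaxation is thus harder than the problem it relaxes, unless $\mathrm P=\mathrm{NP}$. Table~\ref{tab:results} gives the full classification.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
dimensions & is $\wIGW=0$? & value, $0\le\tau<1$ & value, $\tau\ge1$\\
\midrule
$d_x$ fixed, $d_y=1$ & polynomial & polynomial & polynomial\\
$d_x\ge1$ and $d_y\ge2$ fixed & NP-complete & NP-hard & polynomial\\
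part of the input & $\exists\R$-complete & NP-hard & polynomial\\
\bottomrule
\end{tabular}
\caption{Complexity of wIGW. The last two columns concern evaluation to high precision at the ridge $\varepsilon=2\tau\lambda_{\max}(S_\mu)$.}
\label{tab:results}
\end{table}

\paragraph{Convex order as a linear programming device.}
The directions $v$ that satisfy the linear constraints in \eqref{eq:toy} form a convex polygon, and we must decide whether it reaches the unit circle. Its edges come from convex test functions. Spreading a source point over the corners of a cell forces every tight test function to be affine on that cell. The difficulty is that a source on a line controls only the cells that meet the line. We arrange the cells along a zigzag, so that all of them meet the line, and let the vertical slopes of a convex function execute an arbitrary linear program from left to right.

\paragraph{Relation to prior work.}
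The NP-hardness of ordinary GW on general finite inputs is treated in \cite{BGP,Soh}, and global algorithms that exploit low dimension appear in \cite{RKK,SWWD}. Hardness of the ordinary problem cannot account for our result, because IGW is polynomial in the dimensions we use. Our lower bound also concerns the zero test, which for IGW is a congruence test. The last column of Table~\ref{tab:results} follows from the convexity found in \cite[Theorem~8.4]{Mroueh}, and the first row uses the one-dimensional projection formula of \cite{ACJ}.

Finite convex order is well known to be a linear feasibility problem; see \cite{Gueant} for a recent account. Our universality theorem is a converse. It is in the spirit of the theorems of De Loera and Onn for three-way transportation polytopes \cite{DLO} and of Brandt, Jones, Lee, and Ranganathan for tropical line arrangements \cite{BJLR}. We borrow two classical ideas. The creases of a piecewise affine function balance like forces in a planar framework, as observed by Maxwell \cite{Maxwell}. A combinatorial problem can be hidden in the contact between a parabola and a projected polytope, as in the hardness proofs of Pardalos and Vavasis \cite{PV} and Matsui \cite{Matsui}.

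\paragraph{Contributions.}
\begin{itemize}[leftmargin=2em]
\item We prove that planar convex order is universal for linear programming near a collinear measure (Theorem~\ref{thm:universal}).
\item We prove that the wIGW zero test is NP-complete from the line to the plane, and that the zero cost couplings can have $2^{n^{\Omega(1)}}$ connected components (Theorem~\ref{thm:main} and Corollary~\ref{cor:components}).
\item We show that the spectral ridge condition is sharp for tractability, and we settle the remaining dimensions (Theorems~\ref{thm:ridge} and~\ref{thm:dimensions}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:zero} reduces the zero test to a question about a polygon. Section~\ref{sec:universal} develops universality, Section~\ref{sec:hard} derives hardness, and Section~\ref{sec:ridge} treats the ridge and the other dimensions. Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:universal}--\ref{app:ridge} contain the proofs, and Appendix~\ref{app:ref} states the standard results (R1)--(R5) on which they rely.

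\section{Zero structure for a source on the line}\label{sec:zero}

All inputs are rational and encoded in binary, and polytopes are given by inequalities. A \emph{cloud} is the uniform measure on a finite list of points, with repetitions allowed.

Two finite families with the same Gram matrix differ by a linear isometry of their spans. The first line of \eqref{eq:J} therefore gives the following form of \cite[Corollary~5.2]{Mroueh}:
\begin{equation}\label{eq:zero}
 \wIGW(\mu,\nu)=0\iff U_\#\mu\cx\nu\ \text{ for a linear isometry }U:\operatorname{span}(\operatorname{supp}\mu)\to\R^{d_y}.
\end{equation}
For $d_x=1$, $d_y=2$, and $\mu\ne\delta_0$, define
\[
 K(\mu,\nu)=\{v\in\R^2:(x\mapsto xv)_\#\mu\cx\nu\}.
\]
By (R1), this set is the projection of the rational polytope of pairs $(v,P)$ in which $P$ is a coupling with mean map $x\mapsto xv$. It contains $0$ if $\nu$ is centered, and $K(\mu,G_\#\nu)=GK(\mu,\nu)$ for every invertible linear map $G$. By \eqref{eq:zero}, wIGW vanishes if and only if $K(\mu,\nu)$ contains a unit vector.

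\begin{remark}[Ordinary IGW is easy here]
In these dimensions, computing IGW amounts to maximizing the norm over the polygon of cross moments $\int xy\,d\pi$. Each vertex of this polygon is exposed by a generic direction $w$. It is therefore attained by the monotone coupling of $x$ and $\ip wy$. There are $O(n^2)$ orderings of the target to try.
\end{remark}

\section{Universality of planar convex order}\label{sec:universal}

\subsection{Ordered programs}

The slopes of a piecewise affine convex function along a vertical line form a nondecreasing list. We first show that local operations on such a list can express any polytope.

\begin{definition}[Ordered program]
An \emph{ordered program} is a sequence of lists of symbols $W_0,\dots,W_T$, each beginning with $\bot$ and ending with $\top$. Each step inserts a fresh symbol between two neighbors or deletes an inner symbol. A step is either \emph{free} or has a rational \emph{weight} $\lambda\in(0,1)$. A \emph{solution} assigns a real number $F_b$ to each symbol $b$, so that $F_\bot=0$, $F_\top=1$, every list is nondecreasing, and
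\begin{equation}\label{eq:weighted}
 F_b=(1-\lambda)F_a+\lambda F_c
\end{equation}
whenever $b$ is inserted or deleted with weight $\lambda$ between its predecessor $a$ and successor $c$.
\end{definition}

\begin{lemma}[Polytopes as ordered programs]\label{lem:program}
Given a nonempty rational polytope $Q\subset\R^N$ and $\eta_0>0$, one can construct in polynomial time a rational $\eta\in(0,\eta_0]$ and an ordered program with $W_0=(\bot,\iota,\top)$ and $W_T=(\bot,o,\top)$ whose solutions are exactly $F(t)$, $t\in Q$, for an affine map $F$. Moreover,
\[
 F_\iota(t)=\tfrac12,\qquad F_o(t)=\tfrac12+\eta t_1,
\]
and for each $j$ some symbol has value $c_j+\eta t_j$, with a constant $c_j\in(0,1)$.
\end{lemma}
\proofin{pf:program}

\subsection{Folding a program along a line}

Fix such a program with $\eta\le10^{-5}$. We draw step $k$ in the strip $k-1\le y_1\le k$ and place the lists alternately above and below the horizontal axis, as in Figure~\ref{fig:fold}. Given a family of polygons, called \emph{cells}, let $\cU$ be the cone of convex functions $\R^2\to\R$ that are affine on every cell. For $u\in\cU$, write $\nabla_Cu=(\alpha_C,\beta_C)$ for the gradient on the cell $C$.

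\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=2,yscale=.9,font=\small]
\fill[blue!8] (-2,1.3)--(0,1.3)--(0,.7)--(-1.35,-2)--(-2,-2)--cycle;
\fill[blue!8] (4,1.3)--(2,1.3)--(2,.7)--(3.35,-2)--(4,-2)--cycle;
\fill[red!18] (.25,.225)--(1,-1.5)--(1,-.9)--cycle;
\fill[green!22] (2,1.3)--(1,-.9)--(1,-.5)--cycle;
\foreach \k in {0,1,2} \draw[black!35] (\k,-2)--(\k,2) node[above,black] {$W_{\k}$};
\draw[dashed] (-2.1,0)--(4.1,0);
\draw[thick] (-2,1.3)--(0,1.3)--(1,-.5)--(2,1.3)--(4,1.3);
\draw[thick] (-1.35,-2)--(0,.7)--(.25,.225)--(1,-1.5)--(2,.7)--(3.35,-2);
\draw[thick] (.25,.225)--(1,-.9)--(2,1.3);
\node at (-1.3,.6) {$E_-$}; \node at (3.3,.6) {$E_+$};
\node at (.3,-1.4) {$\bot$}; \node at (.7,1.4) {$\top$};
\end{tikzpicture}
\caption{A weighted insertion (red) followed by a free deletion (green), with the spacing exaggerated. Every cell meets the dashed source line.}
\label{fig:fold}
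\end{figure}

\begin{proposition}[Folded realization]\label{prop:fold}
One can construct in polynomial time rational convex cells in $[-2,T+2]\times[-2,2]$, each labeled by a symbol, such that every symbol occurs and the following hold. Write $F_C(t)$ for the value of the label of $C$.
\begin{enumerate}
\item Each cell has a rational interior point $p_C=(x_C,0)$ with $p_C-(C-p_C)/50\subset C$. The leftmost and rightmost of these points are $(-3/2,0)$ and $(T+3/2,0)$. Their cells $E_-$ and $E_+$ have labels $\iota$ and $o$ and contain the $\ell^1$ balls of radius $1/2$ about them.
\item For each $t\in Q$ there is $u_t\in\cU$ with $\beta_C=F_C(t)$ for all $C$. Its affine pieces on $E_\pm$ continue along the axis to $\pm\infty$, and $\Sigma(t):=\alpha_{E_+}-\alpha_{E_-}$ satisfies
\[
 |\Sigma(t)-2(T+1)|\le\eta(3T+2|t_1|).
\]
\item For each $u\in\cU$ there are $t\in Q$, $\kappa\ge0$, and $\beta_0\in\R$ such that $\beta_C=\beta_0+\kappa F_C(t)$ for all $C$, and $\alpha_{E_+}-\alpha_{E_-}\ge\kappa\Sigma(t)$.
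\end{enumerate}
\end{proposition}
\proofin{pf:fold}

\subsection{From cells to convex order}

For every vertex $y$ of a cell $C$, take one copy of $y$ and $50$ copies of $p_C-(y-p_C)/50$. These are the \emph{base points} of $C$, and $n_C$ denotes their number. They lie in $C$ and have mean $p_C$. When these means are moved slightly, only the test functions in $\cU$ matter.

\begin{lemma}[Local criterion]\label{lem:local}
One can compute in polynomial time a number $H\ge1$ with the following property. Let $\Delta_C\in\R^2$ satisfy $\norm{\Delta_C}_\infty\le1/H$ for all $C$, and give every base point unit mass. This mass can be divided among the cells, with $C$ receiving mass $n_C$ and first moment $n_Cp_C+\Delta_C$, if and only if
\begin{equation}\label{eq:criterion}
 \sum_C\ip{\nabla_Cu}{\Delta_C}\le0\qquad\text{for all }u\in\cU .
\end{equation}
\end{lemma}
\proofin{pf:local}

Vertical displacements can test any affine function $\xi(t)=\xi_0+\sum_{j\ge1}\xi_jt_j$. Put $b_C(\xi)=\xi_j$ on one cell whose label has value $c_j+\eta t_j$, for each $j$. Put $b_C(\xi)=\eta\xi_0-\sum_j\xi_jc_j$ on one cell labeled $\top$. Choose the value on one cell labeled $\bot$ to make the sum zero, and put $b_C(\xi)=0$ elsewhere. Then $b_C$ is linear in $\xi$, and
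\begin{equation}\label{eq:b}
 \sum_Cb_C(\xi)=0,\qquad\sum_Cb_C(\xi)F_C(t)=\eta\,\xi(t),\qquad|b_C(\xi)|\le2\norm\xi_1 ,
\end{equation}
where $\norm\xi_1=\sum_{j\ge0}|\xi_j|$.

\begin{theorem}[Universality]\label{thm:universal}
Given a nonempty rational polytope $Q\subset\R^N$, one can construct in polynomial time numbers $x_1,\dots,x_n$, linear forms $h_1,\dots,h_n$ on $\R^{N+1}$, and a planar cloud $\nu$ of $n$ points such that, for every affine function $\xi$ with $\norm\xi_1\le1$,
\[
 \frac1n\sum_{i=1}^n\delta_{(x_i,h_i(\xi))}\cx\nu\iff\xi\le0\text{ on }Q .
\]
\end{theorem}
\proofin{pf:local}

\section{Hardness of the zero test}\label{sec:hard}

The only nonlinear constraint in \eqref{eq:toy} is the unit circle, which is locally a parabola. For a polytope $Q\subset\R^N$ with $N\ge2$, set
\[
 \phi_Q(s)=\max_{t\in Q}\,(st_1-t_2).
\]
The next lemma is a variant of the encodings in \cite{PV,Matsui}, with the quantitative gap that we need. For $z\in[0,1]^k$, write $s(z)=\sum_{i=1}^k4^{-i}z_i\in[0,1/3]$.

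\begin{lemma}[Subset sum on a parabola]\label{lem:parabola}
Let $w\in\mathbb Z_{\ge0}^k$, $w_0\in\mathbb Z_{\ge0}$, and $\gamma_0=16^{-k}/(6+6\norm w_\infty)$. One can construct in polynomial time a nonempty rational polytope $Q$, on which $|t_1|\le18$, such that:
\begin{enumerate}
\item $\phi_Q(s(z))\le s(z)^2$ for every $z\in\{0,1\}^k$ with $\ip wz=w_0$;
\item $\phi_Q(s)\ge s^2+\gamma_0\min_{z\in\{0,1\}^k}\bigl(|s-s(z)|+|\ip wz-w_0|\bigr)$ for all $|s|\le16$.
\end{enumerate}
\end{lemma}
\proofin{pf:parabola}

Theorem~\ref{thm:universal} moves each point as it pleases, whereas a rotation moves all of them at once. We add a few very distant points, which act as levers. A tiny rotation displaces them much more than the other points, and they pass this displacement to the cells $E_\pm$. They also rule out large rotations.

\begin{proposition}[From the parabola to the circle]\label{prop:circle}
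Let $Q\subset\R^N$, $N\ge2$, be a nonempty rational polytope on which $|t_1|\le18$, and let $\gamma\in(0,1]$ be rational. One can construct in polynomial time a rational $\theta\in(0,1/16)$ and centered clouds $\mu\ne\delta_0$ on $\R$ and $\nu$ on $\R^2$, with equally many points, such that $v(s)=(\sqrt{1-\theta^2s^2},\theta s)$ has the following properties.
\begin{enumerate}
\item If $0\le s\le1/3$ and $\phi_Q(s)\le s^2$, then $v(s)\in K(\mu,\nu)$.
\item Every unit vector in $K(\mu,\nu)$ equals $v(s)$ for some $|s|\le16$ with $\phi_Q(s)<s^2+\gamma$.
\end{enumerate}
\end{proposition}
\proofin{pf:circle}

Combining these two statements answers the recognition question.

\begin{theorem}[NP-completeness]\label{thm:main}
Fix $d_x\ge1$ and $d_y\ge2$. Deciding whether $\wIGW(\mu,\nu)=0$ is NP-complete, even for centered clouds with equally many points. In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm approximates wIGW within any multiplicative factor.
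\end{theorem}
\proofin{pf:main}

The construction also has a consequence that needs no complexity assumption.

\begin{corollary}[Many separated alignments]\label{cor:components}
For every $k$ there are clouds on $\R$ and $\R^2$, with $k^{O(1)}$ points, whose couplings of zero wIGW cost form at least $2^k$ connected components.
\end{corollary}
\proofin{pf:main}

\section{The ridge threshold and the remaining dimensions}\label{sec:ridge}

Computing a value \emph{to high precision} means approximating it within $2^{-\ell}$, where $\ell$ is part of the input and is written in unary. This is the type of accuracy that a linear convergence rate is meant to deliver.

\begin{theorem}[Sharp ridge threshold]\label{thm:ridge}
Computing $\wIGWeps^2(\mu,\nu)$ to high precision is:
\begin{enumerate}
\item polynomial, in arbitrary dimensions, if $\varepsilon\ge2\lambda_{\max}(S_\mu)$;
\item polynomial for all $\varepsilon\ge0$ if $d_y=1$ and $d_x$ is fixed;
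\item NP-hard at $\varepsilon=2\tau\lambda_{\max}(S_\mu)$, for every fixed rational $\tau\in[0,1)$ and all fixed $d_x\ge1$ and $d_y\ge2$, even for centered clouds with equally many points.
\end{enumerate}
\end{theorem}
\proofin{pf:ridge}

\begin{remark}[The role of precision]
The gaps in our instances are exponentially small, and small gaps cannot be avoided. For each matrix $A$, the function $J_\varepsilon(m)+2\norm{A-M_m}_F^2$ is convex in $m$. For supports in unit balls of fixed dimensions, a grid search over $A$ therefore gives additive error $\zeta$ with $O(\zeta^{-d_xd_y/2})$ convex programs. Theorem~\ref{thm:ridge} says that below the threshold, polynomial dependence on $1/\zeta$ cannot be improved to polynomial dependence on $\log(1/\zeta)$ unless $\mathrm P=\mathrm{NP}$.
\end{remark}

It remains to classify the zero test outside the range of Theorem~\ref{thm:main}. The class $\exists\R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over $\R$.

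\begin{theorem}[Other dimensions]\label{thm:dimensions}
Deciding whether $\wIGW(\mu,\nu)=0$ is polynomial if $d_y=1$. It is $\exists\R$-complete if the dimensions are part of the input and rational masses are allowed.
\end{theorem}
\proofin{pf:dimensions}

\section{Conclusion}\label{sec:conclusion}

Convex order in the plane can express every linear program, even when the dominated measure is almost collinear. Orthogonal invariance adds one quadratic constraint, and that single constraint makes the recognition of martingale refinements NP-complete. The ridge shrinks the relevant circle but leaves the problem hard until the circle collapses to a point, which happens exactly at $2\lambda_{\max}(S_\mu)$. These are worst-case statements, and the instances use widely separated scales. We do not know whether hardness persists for polynomially bounded integer coordinates or after random perturbation of the points.

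\appendix

\section{Programs, cells, and universality}\label{app:universal}

\subsection{Proof of Lemma~\ref{lem:program}}\label{pf:program}

\emph{Entries and moves.}
Choose an integer $B\ge1$ with $Q\subset[-B,B]^N$. We describe each symbol other than $\bot,\iota,\top$ by an \emph{entry} $(c,\xi)$. Here $c\in[-5,9N+14]$ is a rational \emph{position} and $\xi$ is a rational affine function of $t$. The program will force the value of the symbol to be
\[
 \frac12+\frac{c}{20(N+3)}+\eta\,\xi(t).
\]
An entry with $\xi=0$ is a \emph{blank}. We choose $\eta$ at the end.

We may delete any entry by a free step. We may also insert an entry if it becomes one of three consecutive entries that have increasing positions and are collinear as points $(c,\xi)$. If the new entry is the middle one, this is a weighted insertion. Otherwise, insert it freely, delete the middle entry with the appropriate weight, and reinsert the middle entry with that weight. In both cases \eqref{eq:weighted} forces the stated value, and the weight depends only on positions.

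\emph{Initialization.}
Delete $\iota$ with weight $1/2$. Any distinct rational constants in $(0,1)$ can now be created by weighted insertions. We maintain $N+2$ \emph{registers}, which are entries at positions $0,9,\dots,9(N+1)$, and blanks at distances $4$ and $5$ on both sides of each register. Thus consecutive registers are separated by two blanks. Initially the registers hold $t_1,\dots,t_N,1,0$. To obtain this state, first create all constant entries, including $(c,-B)$ and $(c,B)$ at each of the first $N$ register positions. Then insert a symbol freely between each such pair and delete the pair. These free symbols define $t\in[-B,B]^N$.

\emph{Copying.}
Suppose $(p,\xi)$ is followed by two blanks, the first at $p'$. For rational $r\in(p,p')$ and $a\ne0$, we can create $(r,a\xi)$, leaving one extra blank between $p$ and $r$. If $a<0$, choose $q\in(p,r)$ with $(r-q)/(q-p)=-a$. Insert the blank $(q,0)$, which is collinear with the next two blanks. Then insert $(r,a\xi)$, which is collinear with $(p,\xi)$ and $(q,0)$. If $a>0$, copy with factor $-1$ to $(p+r)/2$, copy the result with factor $-a$ to $r$, and delete the first two new entries.

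\emph{Adding to a neighbor.}
Consider adjacent registers, with positions shifted to read $(0,\xi)$ and $(9,\zeta)$. For $a\ne0$, the following steps replace $\zeta$ by $\zeta+a\xi$ and restore everything else.
\begin{enumerate}[label=\arabic*.]
\item Copy $\xi$ to $(1,2a\xi)$, leaving a blank at some $q\in(0,1)$. Copy the new entry to $(2,a\xi)$. Delete the blank between $1$ and $2$ and the blanks at $4$ and $5$.
\item Insert $(11/2,(\zeta+a\xi)/2)$, collinear with the entries at $2$ and $9$. Then insert $(3,0)$, collinear with the entries at $1$ and $2$.
\item Delete the entries at $1$, $2$, and $9$. The entry at $11/2$ is now followed by the blanks at $13$ and $14$. Copy it with factor $2$ to position $9$, and delete it and the extra blank.
\item The blanks at $q$ and $3$ are consecutive. Insert blanks at $4$ and then $5$, and delete those at $q$ and $3$.
\end{enumerate}
The mirror image adds a multiple of a register to its left neighbor. Three additions give
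\[
 (\xi,\zeta)\to(\xi,\zeta+\xi)\to(-\zeta,\zeta+\xi)\to(-\zeta,\xi).
\]
We can therefore bring the content of any register next to the last register, add a multiple of it there, and undo the exchanges. In this way any rational affine function of $t$ can be placed in the last register, and later removed, in $O(N^2)$ steps.

\emph{Testing.}
For each inequality $\xi(t)\ge0$ defining $Q$, place $\xi$ in the last register. Immediately before that register, insert a blank at the same position, using the two preceding blanks. The order constraint between this blank and the register says exactly that $\xi(t)\ge0$. Delete the blank and clear the register. After all tests, delete all inner symbols except the first register, which is $o$.

The number of steps and the bit lengths of all entries are polynomial. We can therefore choose $\eta\le\eta_0$, of polynomial bit length, so that for all $t\in[-B,B]^N$ the entries have values in $(0,1)$ and entries at distinct positions are ordered by position. The equations express every value as an affine function of $t$. The only remaining order constraints are $t\in[-B,B]^N$ and the tested inequalities. \qed

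\subsection{Proof of Proposition~\ref{prop:fold}}\label{pf:fold}

\emph{Construction.}
Each step changes the length of the list by one, so $T$ is even. Call the line $y_1=k$ \emph{wall $k$}, and call a pair of neighbors in $W_k$ a \emph{gap}. Represent the gaps of $W_k$, in order, by points on wall $k$ with strictly increasing rational heights within $\eta$ of $(-1)^k$.

Between walls $k-1$ and $k$, join the two points of each unaffected gap by a segment. The step relates one gap point $r$ on one wall to two consecutive gap points on the other, say $r_-$ below $r_+$. For a free step, join $r$ to $r_-$ and $r_+$. For a step of weight $\lambda$, let
\[
 r_0=\tfrac34r+\tfrac14\bigl(\lambda r_-+(1-\lambda)r_+\bigr),
\]
and join $r_0$ to $r$, $r_-$, and $r_+$. In both cases we call the segments ending at $r_\pm$ the \emph{branches}. All segments lie within vertical distance $\eta$ of the zigzag through the points $(k,(-1)^k)$, and their slopes are within $3\eta$ of $2(-1)^k$.

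The segments cut $[k-1,k]\times[-2,2]$ into one cell for each symbol of the longer of $W_{k-1}$ and $W_k$, in order from bottom to top. The cells are convex because $r_0$ lies in the triangle $rr_-r_+$. The axis crosses the unaffected segments and both branches, and no other segment.

From the lower gap point on wall $0$, draw a ray of slope $2$ to the left. From the upper one, draw a horizontal ray to the left. Inside $[-2,0]\times[-2,2]$, the region between the rays is the cell $E_-$, labeled $\iota$, and the region below them is a cell labeled $\bot$. The mirror construction at wall $T$ gives $E_+$, labeled $o$, and one more cell labeled $\bot$.

\emph{Proof of (i).}
The assertions about the $\ell^1$ balls are immediate. Each cell labeled $\bot$ or $\top$, and each of $E_\pm$, has diameter at most $5$ and contains a disc of radius $1/10$ centered on the axis. For the label $\bot$ take the center at distance $1/4$ from the even wall, and for $\top$ use the odd wall. These centers serve as $p_C$.

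For any other cell, the midpoints of its vertical chords stay within $\eta$ of the zigzag. Hence the axis bisects a chord within distance $\eta/2$ of the middle of the strip. Let $p_C$ be its midpoint and translate $p_C$ to the origin. Given $y\in C$, put $a=|y_1|\le1$ and choose $z\in C$ on the opposite side of the chord with $|z_1|=1/5$. The point $q=(y+5az)/(1+5a)$ lies on the chord, so $-q\in C$. Now $-y=(1+5a)(-q)+5az$, and the coefficients sum to at most $11$. Since $0\in C$, we obtain $-y/50\in C$.

\emph{Proof of (ii).}
For a gap $(a,b)$, call $f=F_b(t)-F_a(t)\ge0$ its \emph{flow}, and attach this flow to the corresponding segment. In a strip, start with the sum of the functions $f\cdot(y_2-g(y_1))_+$ over the unaffected segments $y_2=g(y_1)$. If the branches lie on the lines $y_2=g_\pm(y_1)$ and have flows $f_\pm$, add
\begin{equation}\label{eq:fork}
 \max\bigl\{0,\ f_-(y_2-g_-),\ f_-(y_2-g_-)+f_+(y_2-g_+)\bigr\}.
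\end{equation}
Where $g_-\le g_+$, this equals $f_-(y_2-g_-)_++f_+(y_2-g_+)_+$. For a weighted step, $g_-\ge g_+$ between the abscissas of $r$ and $r_0$, and there the middle term is redundant. Equation~\eqref{eq:weighted} gives $f_-=\lambda(f_-+f_+)$. On that part of the strip, \eqref{eq:fork} is therefore $(f_-+f_+)(y_2-g)_+$, where $g=\lambda g_-+(1-\lambda)g_+$ describes the line through $r$ and $r_0$. The sum is thus convex on the strip and affine on each cell, with vertical slope $F_C(t)$. In the two outer half-planes, use the analogous sum over the two rays.

On each wall, the functions from the two sides have the same slopes and breakpoints. Proceeding from left to right, add affine functions of $y_1$ so that they agree on the wall and their horizontal derivatives agree at height $0$. Call the resulting continuous function $u_t$.

Let $j(y_2)$ be the right minus the left horizontal derivative of $u_t$ on a wall. Crossing a segment of slope $\sigma$ upward changes the gradient by $f\cdot(-\sigma,1)$. At an even wall, segments on the left have nonnegative slopes and those on the right have nonpositive slopes. So $j$ is nondecreasing, and it jumps only at gap points, which lie above the axis. At an odd wall, $j$ is nonincreasing and jumps only below the axis. Since $j(0)=0$, we have $j\ge0$ in both cases. Hence $u_t$ is convex along every nonvertical line avoiding the gap points, and by continuity it is convex on $\R^2$.

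Along the axis, the derivative of $u_t$ increases by $f|\sigma|$ at each segment or ray crossed, and nowhere else. The flows crossed in a strip sum to $1$. The two sloping rays contribute $2F_\iota+2F_o=2+2\eta t_1$. This gives the estimate for $\Sigma(t)$.

\emph{Proof of (iii).}
Let $u\in\cU$. Cells with the same label on the two sides of a wall share a vertical segment, so $\beta_C$ depends only on the label. Convexity on wall $k$ makes $\beta$ nondecreasing along $W_k$. By continuity, the gradient changes across a segment of slope $\sigma$ by $f\cdot(-\sigma,1)$, where $f$ is now the increment of $\beta$. Going around the point $r_0$ of a weighted step gives
\[
 (f_-+f_+)\bigl(\lambda\sigma_-+(1-\lambda)\sigma_+\bigr)=f_-\sigma_-+f_+\sigma_+ ,
\]
where $\sigma_-\ne\sigma_+$ are the slopes of the branches. Thus $f_-=\lambda(f_-+f_+)$, which is \eqref{eq:weighted} for $\beta$.

Put $\beta_0=\beta_\bot$ and $\kappa=\beta_\top-\beta_\bot$. If $\kappa>0$, then $(\beta-\beta_0)/\kappa$ solves the program and equals $F(t)$ for some $t\in Q$. If $\kappa=0$, then $\beta$ is constant and any $t\in Q$ will do. The derivative of $u$ along the axis gains $\kappa\Sigma(t)$ in total at the segments and rays, and it cannot decrease at the walls. \qed

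\subsection{Proofs of Lemma~\ref{lem:local} and Theorem~\ref{thm:universal}}\label{pf:local}

List all base points as $y^j$, and let $I_C$ index the base points of $C$. For $u\in\cU$, let $u_C$ be the affine function that agrees with $u$ on $C$. Since $C$ has interior points, $u_C\le u$ everywhere. If a division $(P_{Cj})$ exists, then
\[
 \sum_Cn_Cu_C(p_C)=\sum_ju(y^j)\ge\sum_{C,j}P_{Cj}u_C(y^j)=\sum_C\bigl(n_Cu_C(p_C)+\ip{\nabla_Cu}{\Delta_C}\bigr),
\]
which proves \eqref{eq:criterion}.

Conversely, assume \eqref{eq:criterion} and consider the system
\begin{equation}\label{eq:tangent}
 \sum_CD_{Cj}=0,\qquad\sum_jD_{Cj}=0,\qquad\sum_jD_{Cj}y^j=\Delta_C,\qquad D_{Cj}\ge0\ \ (j\notin I_C).
\end{equation}
Suppose it is infeasible. Farkas' lemma gives affine functions $u_C$ and numbers $\psi_j$ such that $u_C(y^j)\le\psi_j$ for all $C$ and $j$, with equality for $j\in I_C$, and $\sum_C\ip{\nabla u_C}{\Delta_C}>0$. The convex function $u=\max_Cu_C$ dominates $u_C$ and agrees with it at the vertices of $C$. Hence $u=u_C$ on $C$, contradicting \eqref{eq:criterion}.

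By (R2), applied at the origin, \eqref{eq:tangent} has a solution with $\norm D_\infty\le H\max_C\norm{\Delta_C}_\infty\le1$. Here $H$ depends only on the coefficient matrix. Then $P_{Cj}=\mathbf 1_{\{j\in I_C\}}+D_{Cj}$ is nonnegative and is the required division. This proves the lemma.

For the theorem, let $\nu$ be the cloud of base points and put $\Delta_C=(0,b_C(\xi)/(2H))$. Take $n_C$ copies of $p_C+\Delta_C/n_C$ for each cell. By (R1) and the lemma, this cloud is dominated by $\nu$ exactly when \eqref{eq:criterion} holds. By \eqref{eq:b} and Proposition~\ref{prop:fold}(ii)--(iii), the sums in \eqref{eq:criterion} are precisely the numbers $\kappa\eta\xi(t)/(2H)$ with $\kappa\ge0$ and $t\in Q$. \qed

\section{The hardness reduction}\label{app:hard}

\subsection{Proof of Lemma~\ref{lem:parabola}}\label{pf:parabola}

For $z\in[0,1]^k$, put $r_i=\sum_{j>i}4^{i-j}z_j\in[0,1/3]$ and
\[
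 q(z)=\sum_i16^{-i}\Bigl[z_i+2\bigl(r_i-\tfrac13(1-z_i)\bigr)_+\Bigr].
\]
Since $s(z)^2=\sum_i16^{-i}(z_i^2+2z_ir_i)$, we have
\[
 q(z)-s(z)^2=\sum_i16^{-i}\Bigl[z_i(1-z_i)-2\min\bigl\{z_ir_i,(1-z_i)(\tfrac13-r_i)\bigr\}\Bigr].
\]
This vanishes for binary $z$. Averaging the two arguments of the minimum with weights $1-z_i$ and $z_i$ bounds it by $z_i(1-z_i)/3$. If $\bar z$ is a nearest binary vector, it follows that
\begin{equation}\label{eq:round}
 q(z)-s(z)^2\ge\tfrac16\,16^{-k}\norm{z-\bar z}_1 .
\end{equation}
Define
\[
 \phi(s)=\min_{z\in[0,1]^k}\bigl\{q(z)+|\ip wz-w_0|+18|s-s(z)|\bigr\}.
\]
Property (i) holds for $\phi$. If $|s|\le16$, then $s^2-s(z)^2\le17|s-s(z)|$. By \eqref{eq:round}, the expression in braces is at least
\[
 s^2+\tfrac16\,16^{-k}\norm{z-\bar z}_1+|\ip wz-w_0|+|s-s(z)| .
\]
Replacing $z$ by $\bar z$ changes the sum of the last two terms by at most $(1+\norm w_\infty)\norm{z-\bar z}_1$. This proves (ii) for $\phi$.

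It remains to write $\phi=\phi_Q$. Express the absolute values and positive parts as maxima over multipliers $\zeta=(t_1,\zeta_0,\dots,\zeta_k)\in[-18,18]\times[-1,1]\times[0,1]^k$. The expression in braces becomes $\max_\zeta\{st_1+g_0(\zeta)+\sum_ig_i(\zeta)z_i\}$, with explicit affine functions $g_i$. The bilinear minimax theorem gives
\[
 \phi(s)=\max_\zeta\Bigl\{st_1+g_0(\zeta)+\sum_{i=1}^k\min\{0,g_i(\zeta)\}\Bigr\}.
\]
Let $B$ bound all $|g_i|$ on the box. Define $Q$ by adjoining variables $\omega_i\in[-B,0]$ with $\omega_i\le g_i(\zeta)$, and $t_2=-g_0(\zeta)-\sum_i\omega_i$. \qed

\subsection{Proof of Proposition~\ref{prop:circle}}\label{pf:circle}

\emph{Parameters.}
Apply Section~\ref{sec:universal} to $Q$ with $\eta\le10^{-5}\gamma$. Let $b_C=b_C(\xi)$ for $\xi(t)=t_2+\gamma/2$, so that $|b_C|\le3$. Let $e_1,e_2$ be the standard basis. Choose a positive rational $\rho\le1/(4H)$ with $p_C\pm3\rho e_2\in C$ for all $C$. Put $l_{E_+}=1$, $l_{E_-}=2$, and $l_C=0$ for all other cells, and set
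\[
 X_C'=(n_C+1+4l_C)x_C,\qquad X=\sum_C|X_C'|\ge2(T+2).
\]
Choose a positive rational $\theta\le\min\{\eta,\rho/32\}$ so small that
\begin{equation}\label{eq:R}
 R:=\frac{\rho\eta}{(T+1)\theta^2}\ge\frac X{\eta^2},
\end{equation}
and put $R'=(R+\sum_CX_C')/2\in[2,R]$. All these numbers can be taken of polynomial bit length.

\emph{The clouds.}
We assign to each cell a group of equally many source and target points. The group of $C$ has $n_C+1$ source copies of $x_C$. Its target points are the base points of $C$ and the point $p_C+\rho b_Ce_2$. A \emph{lever with tip $Z\in\R$} at a cell $E\in\{E_-,E_+\}$ adds five points of each kind to the group of $E$:
\[
\begin{array}{ll}
\text{source:}&(1-\rho)Z+\rho x_E,\quad\rho Z+(1-\rho)x_E,\quad x_E,\quad x_E,\quad x_E;\\[2pt]
\text{target:}&Ze_1,\quad p_E\pm e_1/2,\quad p_E\pm e_2/2 .
\end{array}
\]
Add one lever with tip $R$ at $E_+$ and two levers with tip $-R'$ at $E_-$. Let $\mu$ and $\nu_0$ be the resulting clouds, and let $K_0=K(\mu,\nu_0)$.

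Let $X_C$ be the sum of the source points in the group of $C$. It equals $X'_C$ plus the sum of the tips at $C$, so $\sum_CX_C=0$ and $|X_C|\le2R$. The target points of the group sum to $X_Ce_1+\rho b_Ce_2$. Both clouds are therefore centered. For $u\in\cU$, define
\begin{align}
 L(u)&=\sum_CX_C\nabla_Cu=R(\nabla_{E_+}u-\nabla_{E_-}u)+\sum_CX_C'(\nabla_Cu-\nabla_{E_-}u),\label{eq:L}\\
 \Phi(u,v)&=\ip{L(u)}{v-e_1}-\rho\sum_Cb_C\beta_C.\notag
\end{align}

\emph{Necessary conditions.}
Let $v\in K_0$. The function $u_t$ equals its affine piece on $C$ at all target points of the group of $C$, including the tips, and dominates that piece everywhere. Testing convex order with $u_t$ gives
\begin{equation}\label{eq:nec}
 \Phi(u_t,v)\le0\qquad(t\in Q).
\end{equation}
Next, all target points satisfy $y_1\ge-R'$ and $y_1+R|y_2|/4\le R$. The source has a point $x\ge(1-\rho)R$, and $xv$ lies in the convex hull of the target. Since $\rho\le1/4$ and $R'\le(1+\eta^2)R/2$, we obtain
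\begin{equation}\label{eq:hull}
 v_1\ge-\tfrac34,\qquad R|v_2|/4\le2\rho+1-v_1 .
\end{equation}

\emph{A sufficient condition.}
We claim that
\begin{equation}\label{eq:suff}
 R\norm{v-e_1}_1\le\rho/2\quad\text{and}\quad\Phi(u,v)\le0\text{ for all }u\in\cU\qquad\Longrightarrow\qquad v\in K_0 .
\end{equation}
The vectors $\Delta_C=X_C(v-e_1)-\rho b_Ce_2$ satisfy $\norm{\Delta_C}_\infty\le4\rho\le1/H$ and \eqref{eq:criterion}. Divide the base points as in Lemma~\ref{lem:local}, and let each group keep its other target points. The group of $C$ now holds mass equal to its number of source points, with first moment $X_Cv$.

The first two source points of a lever have the form $x=(1-\omega)Z+\omega x_E$, with $\omega\in\{\rho,1-\rho\}$ and $|x|\le R$. Write
\[
 xv=(1-\omega)Ze_1+\omega\Bigl(p_E+\frac x\omega(v-e_1)\Bigr).
\]
The point in parentheses is within $\ell^1$ distance $1/2$ of $p_E$, so it is a convex combination of the four near target points of the lever. Thus each of these two source points can receive unit mass with mean $xv$. Together they use at most unit mass from any target point. Share the remaining mass of each group equally among its copies of $x_C$. Subtracting first moments shows that each copy receives mean $x_Cv$. This proves \eqref{eq:suff}.

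\emph{Evaluation on an ellipse.}
Let $G=\operatorname{diag}(1,\theta R/\rho)$ and $\nu=G_\#\nu_0$. The unit vectors of $K(\mu,\nu)$ are the images $(v_1,\theta s)$ of the points
\begin{equation}\label{eq:ellipse}
 v=(v_1,\rho s/R),\qquad v_1^2=1-\theta^2s^2,
\end{equation}
that lie in $K_0$. Consider a point \eqref{eq:ellipse} with $v_1>0$ and $|s|\le16$. Let $u\in\cU$ have parameters $(\kappa,t)$ as in Proposition~\ref{prop:fold}(iii). Using \eqref{eq:b}, \eqref{eq:R}, and $1-v_1=\theta^2s^2/(1+v_1)$, we find
\begin{equation}\label{eq:Phi}
 \frac{\Phi(u,v)}{\rho\eta}=s\,\frac{L_2(u)}{R\eta}-\frac{2s^2}{1+v_1}\cdot\frac{L_1(u)}{2(T+1)R}-\kappa\Bigl(t_2+\frac\gamma2\Bigr).
\end{equation}
We have $\beta_{E_+}-\beta_{E_-}=\kappa\eta t_1$ and $|\beta_C-\beta_{E_-}|\le\kappa$. Convexity along the axis gives $\alpha_{E_-}\le\alpha_C\le\alpha_{E_+}$. Since $|t_1|\le18$, the ratio $\Sigma(t)/(2T+2)$ is within $18\eta$ of $1$. Hence \eqref{eq:L} and $X/R\le\eta^2$ yield
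\[
 \Bigl|\frac{L_2(u)}{R\eta}-\kappa t_1\Bigr|\le\kappa\eta,\qquad
 \frac{L_1(u)}{2(T+1)R}\ge\kappa(1-20\eta),\qquad
 \frac{L_1(u_t)}{2(T+1)R}\le1+20\eta .
\]
Also $1\le2/(1+v_1)\le1+256\theta^2\le1+\eta$. The resulting error in \eqref{eq:Phi} is at most $\kappa$ times $16\eta+256\cdot22\eta<\gamma/2$. Therefore
\begin{equation}\label{eq:sandwich}
 \frac{\Phi(u,v)}{\rho\eta}\le\kappa\,(st_1-t_2-s^2),\qquad
 \frac{\Phi(u_t,v)}{\rho\eta}>st_1-t_2-s^2-\gamma .
\end{equation}

\emph{Proof of (i).}
If $0\le s\le1/3$, then $R\norm{v-e_1}_1\le\rho/3+R\theta^2/9\le\rho/2$. If also $\phi_Q(s)\le s^2$, the first inequality in \eqref{eq:sandwich} and \eqref{eq:suff} give $v\in K_0$.

\emph{Proof of (ii).}
Let a point \eqref{eq:ellipse} lie in $K_0$. Since $v_1\ge-3/4$ and $\theta|s|\le1$,
\[
 1-v_1\le4\theta^2s^2\le4\theta|s|\le\rho|s|/8 .
\]
Now \eqref{eq:hull} gives $\rho|s|/4\le2\rho+\rho|s|/8$, so $|s|\le16$. Then $v_1^2>9/16$, which forces $v_1>0$. By \eqref{eq:nec} and \eqref{eq:sandwich}, $st_1-t_2<s^2+\gamma$ for every $t\in Q$. \qed

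\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:components}}\label{pf:main}

\emph{Hardness.}
Given a subset sum instance $(w,w_0)$, apply Lemma~\ref{lem:parabola} and then Proposition~\ref{prop:circle} with $\gamma=\gamma_0$. A solution $z$ gives the unit vector $v(s(z))\in K(\mu,\nu)$. If there is no solution, then $\phi_Q(s)\ge s^2+\gamma_0$ for $|s|\le16$, so $K(\mu,\nu)$ contains no unit vector. By (R5), this proves hardness for $(d_x,d_y)=(1,2)$. Appending zero coordinates to either cloud does not change $\wIGWeps$, because feasible means lie in the convex hull of the target. A multiplicative approximation would distinguish zero from positive values.

\emph{Membership in NP.}
Choose a basis of $\operatorname{span}(\operatorname{supp}\mu)$ among the source points, and encode a linear map $U$ by the images of this basis. The pairs $(U,P)$ in which $P$ is a coupling with mean map $U$ form a rational polytope. Being an isometry is a system of rational quadratic equations in $U$. By Carath\'eodory's theorem, any feasible $U$ is a convex combination of the $U$-components of at most $d_xd_y+1$ vertices. These vertices have polynomial bit length by (R2), and they form the certificate. The verifier checks that they are feasible and uses (R3) to decide whether some convex combination is an isometry.

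\emph{Components.}
Take $w=0$, $w_0=0$, and $\gamma=4^{-k}\gamma_0/2$. The $2^k$ numbers $s(z)$ with $z$ binary are at least $4^{-k}$ apart, and each gives a zero cost coupling. At the midpoint of two consecutive ones, Lemma~\ref{lem:parabola}(ii) gives $\phi_Q(s)\ge s^2+\gamma$. By Proposition~\ref{prop:circle}(ii), every zero cost coupling has mean map $x\mapsto xv(s)$ for some $s$ other than these midpoints. Since $s$ depends continuously on the coupling, the $2^k$ couplings lie in different components. \qed

\section{Ridge regularization and other dimensions}\label{app:ridge}

\subsection{Proof of Theorem~\ref{thm:ridge}}\label{pf:ridge}

\emph{Proof of (i).}
The function $\norm{S_m}_F^2=\sup_{B\succeq0}\{2\int m^\top Bm\,d\mu-\norm B_F^2\}$ is convex in $m$. Since $\norm{M_m}_F^2\le\lambda_{\max}(S_\mu)\norm m_{L^2}^2$, the last two terms of \eqref{eq:J} form a positive semidefinite quadratic form. The objective is thus a convex quartic polynomial in the coupling matrix, and (R4) applies.

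\emph{Proof of (ii).}
For $w\in\R^{d_x}$, let $m_w$ be the projection of $x\mapsto\ip wx$ onto $\mathcal C_\nu$ in $L^2(\mu)$. The first order condition shows that a nonzero minimizer $m$ equals $m_w$ for $w=2M_m/(2\norm m_{L^2}^2+\varepsilon)$. A zero minimizer equals $m_0$. It therefore suffices to minimize $J_\varepsilon(m_w)$ over $w$.

We recall the formula for $m_w$ from \cite{ACJ}, with its verification. Order the source atoms so that $z_i=\ip w{x_i}$ is nondecreasing. Let $\bar y$ be the mean map of the monotone coupling for this order. Let $r$ be the $\mu$-weighted isotonic regression of $z-\bar y$, so that $r_i$ is the maximum over $j\le i$ of the minimum over $l\ge i$ of the average of $z-\bar y$ on $\{j,\dots,l\}$. We claim that $m=z-r$ equals $m_w$. On each level set of $r$, both $m$ and $\bar y$ are nondecreasing, and $m-\bar y$ has nonnegative weighted partial sums with total zero. Hence $m_\#\mu\cx\bar y_\#\mu\cx\nu$. For every $m'\in\mathcal C_\nu$, the rearrangement inequality gives $\ip r{m'}\le\ip r{\bar y}=\ip rm$, which characterizes the projection.

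For fixed $d_x$, comparisons among the $z_i$ divide $\R^{d_x}$ into polynomially many polyhedra. Within each of these, comparisons among the interval averages give polynomially many polyhedra on which $m_w$ is affine in $w$. All can be enumerated in polynomial time. On each one we minimize a quartic in $d_x$ variables, using bisection and (R3).

\emph{Proof of (iii).}
Take the clouds in dimensions $(1,2)$ from Theorem~\ref{thm:main}, and let $\Gamma$ be the largest norm of a point of $K=K(\mu,\nu)$. Since $0\in K$, the instance is positive exactly when $\Gamma\ge1$. By (R2), $\Gamma^2$ is a rational of polynomial bit length. We can therefore compute $\zeta>0$ such that $\Gamma\le1-2\zeta$ in negative instances. Let $\varrho=\sqrt{1-\tau}$, and scale the target by a rational number in $[\varrho,(1+\zeta)\varrho]$. After scaling, $\Gamma\ge\varrho$ in positive instances and $\Gamma\le(1-\zeta)\varrho$ in negative ones.

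Put $\lambda=\int x^2d\mu$, so that $\varepsilon=2\tau\lambda$. Decompose $m\in\mathcal C_\nu$ as $m(x)=xv+r(x)$ with $\int xr\,d\mu=0$. Then $M_m=\lambda v^\top$ and $S_m=\lambda vv^\top+S_r$, and \eqref{eq:J} becomes
\[
 J_\varepsilon(m)-\lambda^2(1-\varrho^4)=\lambda^2(\norm v^2-\varrho^2)^2+\norm{S_r}_F^2+2\lambda v^\top S_rv+\varepsilon\norm r_{L^2}^2 .
\]
All terms on the right are nonnegative. In a positive instance they vanish for $r=0$ and a vector $v\in K$ of norm $\varrho$.

Consider a negative instance. Applying (R2) to the system for $(v,P)$ that defines $K$ gives $\operatorname{dist}(v,K)\le H'\norm r_{L^2}$, with $H'$ computable in polynomial time. Hence $\norm v\le(1-\zeta/2)\varrho$ or $\norm r_{L^2}\ge\zeta\varrho/(2H')$. Since $\norm{S_r}_F^2\ge\norm r_{L^2}^4/2$, the right side is at least
\[
 \varrho^4\min\bigl\{\lambda^2\zeta^2/4,\ \zeta^4/(32H'^4)\bigr\}.
\]
Polynomially many bits of the value therefore decide the instance. \qed

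\subsection{Proof of Theorem~\ref{thm:dimensions}}\label{pf:dimensions}

Let $d_y=1$. If $\mu=\delta_0$, we check that $\nu$ is centered. Otherwise, \eqref{eq:zero} requires the source to span a line, say $\R x_1$. The values $Ux_1$ of linear maps with $U_\#\mu\cx\nu$ form an interval, computable by linear programming. We test whether it contains $\norm{x_1}$ or $-\norm{x_1}$.

In arbitrary dimensions, the system for $(U,P)$ in Appendix~\ref{pf:main} gives membership in $\exists\R$. For hardness, take a system in variables $\xi_1,\dots,\xi_k$ as in (R5), and replace any equation $\xi_i\xi_i=1$ by $\xi_i=1$.

\emph{An isometry with linear constraints.}
Index the coordinates of $\R^D$ by $0$, the integers $1\le i\le k$, and the pairs $ij$ with $i<j$. For $V:\R^k\to\R^D$, let $z_i$ be the image of $10k$ times the $i$th basis vector. Require that $\xi_i:=z_{i,0}$ lie in $[1/2,2]$ and satisfy the linear equations of the system. Require that $z_i$ vanish in every other coordinate not involving $i$. For $i<j$, require $z_{i,ij}=1$, and also $z_{j,ij}=-1$ if $\xi_i\xi_j=1$ is an equation. Orthogonality of $z_i$ and $z_j$ says that $z_{j,ij}=-\xi_i\xi_j$. The free coordinate $z_{i,i}$ can then be chosen to make $\norm{z_i}=10k$. Thus an isometry $V$ meets these requirements exactly when the system is solvable.

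Each requirement confines one coordinate of some $Vf_c$ to an interval, where $f_1,\dots,f_q$ are integer vectors spanning $\R^k$. For isometries it is equivalent to $Vf_c\in\Omega_c$, where $\Omega_c$ is the product of that interval and a sufficiently large cross-polytope. Each $\Omega_c$ has $O(D)$ vertices.

\emph{A containment problem.}
Append new orthonormal directions $g_1,\dots,g_q$ to both spaces. Let $A$ consist of the points $f_c+g_c$ and $-R_cg_c$. Let $A'$ consist of the vertices of all $\Omega_c+g_c$, the points $-R_cg_c$, and $\pm\frac12$ times every coordinate vector. Here $R_1>\dots>R_q$ are integers exceeding the norms of all other points.

Suppose an isometry $U$ maps $A$ into $\conv A'$ and fixes $g_1,\dots,g_{c-1}$. Then $U(-R_cg_c)$ lies in the projection of $\conv A'$ onto the orthogonal complement of these vectors. The only point of norm $R_c$ in that projection is $-R_cg_c$. By induction, $U=V\oplus I$ for an isometry $V$. The face of $\conv A'$ on which the $g_c$ coordinate equals $1$ is $\Omega_c+g_c$. Hence an isometry maps $A$ into $\conv A'$ exactly when the system is solvable.

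\emph{Masses.}
Give each point of $A'$ unit mass, add mass at the half coordinate vectors to cancel the mean, and normalize. This gives a centered law $\nu$; let $b$ be its smallest mass. Let $x_0=-L^{-1}\sum_{x\in A}x$, with an integer $L$ so large that the ball of radius $\norm{x_0}$ lies in $\conv A'$. Let $\mu$ give mass $b/(|A|+L)$ to each point of $A$, $L$ times that mass to $x_0$, and mass $1-b$ to the origin. Then $\mu$ is centered and its support spans the source space.

If $U_\#\mu\cx\nu$, then $UA\subset\conv A'$. Conversely, if an isometry maps $A$ into $\conv A'$, spread the image of each nonzero atom over $A'$ with the correct mean. This uses total mass at most $b$, which every target atom can supply. The remaining target mass has mean zero and is assigned to the origin. By (R1), $U_\#\mu\cx\nu$, and \eqref{eq:zero} completes the reduction. \qed

\section{Reference theorems used}\label{app:ref}

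\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item \emph{Strassen's theorem} \cite{Strassen}. For finitely supported laws on $\R^d$, $\mu'\cx\nu$ if and only if there are $Z\sim\mu'$ and $Y\sim\nu$ with $\mathbb E[Y\mid Z]=Z$.
\item \emph{Bounds for linear systems} \cite{Hoffman}, \cite[Chapter~10]{Schrijver}. Vertices of a rational polyhedron have polynomial bit length. From a rational matrix $A$ one can compute in polynomial time $H\ge1$ with the following property. For every real $b$ such that $Ax\le b$ is feasible, every point $x_0$ is within distance $H\norm{(Ax_0-b)_+}_\infty$ of a solution.
\item \emph{Fixed number of variables} \cite{Renegar}. Solvability over $\R$ of rational polynomial equations and inequalities of bounded degree in a fixed number of variables is decidable in polynomial time.
\item \emph{Convex minimization} \cite[Chapter~4]{GLS}. The minimum of a convex rational polynomial of bounded degree over a rational polytope can be approximated within $2^{-\ell}$ in time polynomial in $\ell$ and the input length.
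\item \emph{Complete problems.} Deciding whether $\ip wz=w_0$ has a binary solution, for nonnegative integer data, is NP-complete \cite{Karp}. Deciding whether equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$, and $\xi_i\xi_j=1$ have a common solution in $[1/2,2]^k$ is $\exists\R$-complete \cite{AAM}.
\end{enumerate}

\end{document}
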